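# Optimal Bandwidth Determination for Banded Vector Autoregressions with Arbitrarily Correlated Innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the outermost coefficients of a banded vector autoregression may be if its bandwidth is to be recovered from $n$ observations of $p$ series. The innovations may be arbitrarily correlated across the series, and $\log p=o(n)$. When their linear combinations have bounded kurtosis, the minimax threshold for the root mean square of these coefficients is shown to be $\max(n^{-1/2}p^{-1/4},n^{-1})$, with no logarithmic factor. Thus additional series help until $p$ is of order $n^2$, and not beyond. Under marginal fourth moments alone we attain $\max(n^{-1/2}p^{-1/4},n^{-3/4})$. The consistency theorem of Guo, Wang and Yao assumes coefficients of larger order than $\{n^{-1}\log(p\vee n)\}^{1/2}$.

## 1. Introduction

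Large panels of temperatures, prices or sales often combine local dynamics with widespread shocks. Each series responds to the recent past of a few neighbours, while a single disturbance may reach the whole panel. The banded vector autoregression of Guo et al. (2016) accommodates both features, since it restricts the coefficient matrices to a band and leaves the innovation covariance unstructured.

The width of the band is unknown in applications. Theorem 1 of Guo et al. (2016) shows that a row-wise Bayesian information criterion recovers it if each row has an outermost coefficient of larger order than $\{n^{-1}\log(p\vee n)\}^{1/2}$. That theorem needs more than four moments when $p$ grows polynomially, and exponential-type tails when it grows faster. The bandwidth, however, is shared by all rows, so it might be recoverable even when no single coefficient is. The obstacle is that common shocks correlate the errors of the row-wise estimators, which therefore need not average out.

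In this paper we overcome the obstacle without modelling the common shocks. Let $\theta$ be the root mean square, over rows, of the outermost coefficients. With bounded marginal fourth moments and $\log p=o(n)$, the bandwidth is recovered if $\theta\gg n^{-1/2}(p\wedge n)^{-1/4}$. If linear combinations of the innovations have bounded kurtosis, then
$$\theta\gg n^{-1/2}(p\wedge n^2)^{-1/4}$$
suffices. The latter condition is necessary, even for Gaussian innovations. Our selector uses instruments, chosen one time point at a time by convex minimization, which make the estimation errors nearly uncorrelated across rows.

Later work on bandwidths includes the ratio-based selector of Gao et al. (2019) for spatio-temporal models, which also assumes coefficients above $\{n^{-1}\log(p\vee n)\}^{1/2}$, and the information criterion of Jiang et al. (2024) for matrix-valued series. Zheng and Cheng (2021) and Wang and Tsay (2023) studied estimation with a known band. Pooling along a diagonal was used for covariance matrices by Qiu and Chen (2012). The rate $n^{-1/2}p^{-1/4}$ and the random-sign argument for its necessity are classical for independent Gaussian noise (Ingster and Suslina, 2003). Debiasing by recursively chosen predictable weights is due to Deshpande et al. (2018), and was applied to sparse autoregressions by Deshpande et al. (2023). Our comparison of a greedy rule with an infeasible one is in the spirit of Blackwell (1956). Armstrong et al. (2022) used weights of small spectral norm to protect a common panel slope against factors. We know of no earlier bandwidth selector that works below the level $n^{-1/2}$ under unrestricted cross-sectional correlation, and the transition at $p\asymp n^2$ appears to be new.

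## 2. Methodology

### 2.1 Banded vector autoregressive models

We observe $y_1,\ldots,y_n$ from the stationary $p$-dimensional process
$$y_t=A_1y_{t-1}+\cdots+A_dy_{t-d}+\varepsilon_t=Ax_t+\varepsilon_t,\tag{1}$$
where $A=(A_1,\ldots,A_d)$ and $x_t=(y_{t-1}^T,\ldots,y_{t-d}^T)^T$. Write $\Sigma=\mathrm{var}(\varepsilon_t)$ and $\Gamma=\mathrm{var}(x_t)$. The bandwidth parameter $k_0$ is the least $k\ge0$ such that the $(i,j)$-th entry of every $A_\ell$ vanishes for $|i-j|>k$. The order $d$ and an upper bound $K\ge k_0$ are known and fixed.

For a coordinate $u$ of $x_t$, let $\bar u\in\{1,\ldots,p\}$ be the series to which it belongs, and put $N_i=\{u:|i-\bar u|\le K\}$. Let $\mathcal B$ be the space of $p\times pd$ matrices supported on $\{(i,u):u\in N_i\}$, with the Frobenius inner product. Denote by $\Pi$ the orthogonal projection onto $\mathcal B$, and by $\Pi_k$ the projection that keeps the entries with $|i-\bar u|=k$. The signal strength is
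$$\theta^2=p^{-1}\|\Pi_{k_0}A\|_F^2 .$$

For a $p\times p$ matrix $U$ and a $pd\times pd$ matrix $S$, let $U\odot S$ be the operator $D\mapsto\Pi(UDS)$ on $\mathcal B$. Its matrix has entry $U_{ij}S_{vu}$ in row $(i,u)$ and column $(j,v)$. We write $|\cdot|_4$ for the entrywise $\ell_4$ norm and $\|\cdot\|_2$ for the Euclidean or spectral norm.

### 2.2 Estimating the coefficient matrices with instruments

The least squares score $\Pi(\varepsilon_tx_t^T)$ has covariance $\Sigma\odot\Gamma$, and one common factor can give this operator an eigenvalue of order $p$. The instrument $\Gamma^{-1}x_t$ would replace it by $\Sigma\odot\Gamma^{-1}$, whose eigenvalues are bounded. We imitate this instrument without estimating $\Gamma^{-1}$.

There are two versions of the method. Define
$$\rho_{n,j}=n^{-1}(p\wedge n^j)^{-1/2},\qquad j=1,2 .$$
The *basic* version takes $\rho_n=\rho_{n,1}$ and the *refined* version takes $\rho_n=\rho_{n,2}$. Let $C_n\ge1$ diverge, arbitrarily slowly, and set $\lambda=C_n^{1/2}np\rho_n$. In both versions
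$$\lambda\ge C_n^{1/2}\max(p^{1/2},p/n).\tag{2}$$

Put $Y_t=y_t+\eta_t$, where the entries of the $\eta_t$ are generated independently and uniformly on $[-(np)^{-1},(np)^{-1}]$, and form $X_t$ from $Y_t$ as $x_t$ is formed from $y_t$. This small perturbation makes distant parts of the sample nearly independent without any density assumption. Let $m=\lfloor n/20\rfloor$ and
$$\mathcal T_b=\{(2b-1)m+1,\ldots,2bm\},\qquad \mathrm{av}_b=m^{-1}\sum_{t\in\mathcal T_b},\qquad b=1,\ldots,10 .$$
The least squares estimator on a block is the element of $\mathcal B$ obtained by regressing each $Y_{i,t}$ on $(X_{u,t})_{u\in N_i}$ over that block.

Given maps $f_t$ from $\mathbb R^{pd}$ to a normed space, the instruments on $\mathcal T_b$ are defined successively by
$$z_t=\arg\min_z\Big\{\Big\|\sum_{s\in\mathcal T_b,\,s<t}f_s(z_s)+f_t(z)\Big\|^2+\|f_t(z)\|^2\Big\}.\tag{3}$$
Each $f_t$ below has several components, and $\|\cdot\|^2$ is the sum of their squared norms. A component written $[\,\cdot\,]_4$ is measured by $|\cdot|_4$, and the others by the Frobenius norm. Lemma 1 shows that (3) is a strictly convex problem.

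In the basic version, set $M=I$ and $\mathcal R=0$, and apply (3) on $\mathcal T_3$ with
$$f_t(z)=\big(\lambda^{-1/2}I\odot(X_tz^T-I),\ \lambda^{-1}zz^T\big).\tag{4}$$

The refined version also shrinks the leading principal components of the residuals. Let $\check A$ be the least squares estimator on $\mathcal T_1$, let $\check r_t=Y_t-\check AX_t$, and define
$$\widehat\Sigma=\mathrm{av}_1\check r_t\check r_t^T,\qquad M=\lambda(\widehat\Sigma+\lambda I)^{-1},\qquad B=I-M,\qquad W=\mathrm{av}_2M\check r_t\check r_t^TM .$$
Apply (3) on $\mathcal T_3$ with
$$f_t(z)=\big(\lambda^{-1/2}I\odot(X_tz^T-I),\ [\lambda^{-1/2}zz^T]_4,\ B\odot X_tz^T,\ \lambda^{-1}W\odot zz^T\big).\tag{5}$$
Shrinkage mixes the rows through the observable operator $\mathcal R=B\odot(\mathrm{av}_3X_tz_t^T)$. To correct for it, define the positive semidefinite matrix $Q$ by
$$z^TQz=\mathrm{tr}\big[\mathcal R\{(\widehat\Sigma+\lambda I)\odot zz^T\}\mathcal R^T\big],$$
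and apply (3) on $\mathcal T_4$ with
$$f_t(z)=\big(\lambda^{-1/2}I\odot(X_tz^T-I),\ [\lambda^{-1/2}zz^T]_4,\ \lambda^{-1}z^TQz\big).\tag{6}$$

In both versions, let $\bar A$ be the least squares estimator on $\mathcal T_5$ and $\bar r_t=Y_t-\bar AX_t$. Our estimator is
$$\widehat A=\bar A+\Pi(\mathrm{av}_3M\bar r_tz_t^T)+\mathcal R\,\Pi(\mathrm{av}_4\bar r_tz_t^T),\tag{7}$$
where the last term is absent in the basic version.

### 2.3 Determination of bandwidth

Repeat the construction on $\mathcal T_6,\ldots,\mathcal T_{10}$ to obtain $\widehat A'$. With $\max\emptyset=0$, put
$$T_k=\langle\Pi_k\widehat A,\widehat A'\rangle,\qquad \widehat k=\max\{1\le k\le K:T_k>C_np\rho_n\}.\tag{8}$$

**Remark 1.** The selector needs no knowledge of the constants in the conditions below, or of the number or strength of any factors. The sample splitting is chosen to give short proofs of the rates. We make no claim about finite-sample efficiency.

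## 3. Asymptotic properties

### 3.1 Regularity conditions

Let $\widetilde A$ be the companion matrix of (1), so that $x_{t+1}=\widetilde Ax_t+(\varepsilon_t^T,0,\ldots,0)^T$. The model may change with $n$, but the positive constants below do not.

*Condition* 1. For some $C_0$ and $\delta<1$, $\|\widetilde A^l\|_2\le C_0\delta^l$ for all $l\ge0$.

*Condition* 2. Either $k_0=0$ or $\theta^2\ge2C_n\rho_n$.

*Condition* 3. The smallest eigenvalue of $\Gamma$ is at least $\kappa_1$.

*Condition* 4. The $\varepsilon_t$ are independent and identically distributed with mean zero, $\max_iE(\varepsilon_{i,t}^4)\le\kappa_2$, and $\log p=o(n)$.

*Condition* 5. For every $v\in\mathbb R^p$, $E(v^T\varepsilon_t)^4\le\kappa_3(v^T\Sigma v)^2$.

Conditions 1–4 are numbered as in Guo et al. (2016). Condition 1 is equivalent to theirs. Condition 3 is their eigenvalue bound when $d=1$. For $d>1$ it is that bound for the companion form, to which their proofs reduce. Their Condition 2 implies ours for $n\ge8$, since $\rho_n\le1/n$, and either alternative in their Condition 4 implies ours.

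Condition 5 is used only for the refined version. It holds for all Gaussian innovations, and for all linear transformations of independent centred variables with bounded kurtosis. None of the conditions bounds the largest eigenvalue of $\Sigma$ by a constant.

### 3.2 Asymptotic theorems

**Theorem 1.** *As $n\to\infty$, $\mathrm{pr}(\widehat k=k_0)\to1$ in each of the following cases:*

*(i) the basic version is used and Conditions 1–4 hold with $\rho_n=n^{-1}(p\wedge n)^{-1/2}$;*

*(ii) the refined version is used and Conditions 1–5 hold with $\rho_n=n^{-1}(p\wedge n^2)^{-1/2}$.*

Since the sequence of models is arbitrary, the convergence is uniform over models satisfying the conditions. The next theorem shows that the diverging factor $C_n$ in (ii) cannot be replaced by any constant.

**Theorem 2.** *Let $p\ge2$ and $\log p=o(n)$. There are constants $C_0,\delta,\kappa_1,\kappa_2,\kappa_3$, depending only on $d$, with the following property. For any $c>0$, let $\mathcal P_n$ consist of the Gaussian models satisfying Conditions 1 and 3–5 for which either $k_0=0$, or $k_0=1$ and $\theta^2\ge c\rho_{n,2}$. Then*
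$$\liminf_{n\to\infty}\ \inf_{\widetilde k}\ \sup_{\mathcal P_n}\mathrm{pr}(\widetilde k\ne k_0)>0,$$
*where the infimum is over all selectors, randomized or not.*

**Remark 2.** Under Conditions 1 and 3–5, uniform recovery over the models with $k_0=0$ or $\theta\ge\theta_n$ is therefore possible if and only if
$$\theta_n\big/\max(n^{-1/2}p^{-1/4},n^{-1})\to\infty .$$
The threshold is $n^{-3/4}$ for $p=n$ and $n^{-1}$ for $p=n^2$. In both cases Guo et al. (2016) assume coefficients above $(\log n/n)^{1/2}$. The floor $n^{-1}$ is produced by a number of weak factors proportional to $n$.

**Remark 3.** Without Condition 5, Theorem 1(i) is optimal for $p=O(n)$. We do not know whether it is optimal for larger $p$. We also do not treat diverging $K$, or signals confined to a few rows, for which a row-wise criterion can be more sensitive than a pooled one.

# Supplementary Material

Sections A.1 and A.2 prove the theorems. Section A.3 gives the expansion of $\widehat A$ on which Theorem 1 rests, and Section A.4 contains the lemmas.

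Throughout, $C$ depends only on $d$, $K$ and the constants in the conditions, and $\mathrm{dg}(U)=(\sum_iU_{ii}^2)^{1/2}$. Let $\mathcal F_t$ be generated by $\{\varepsilon_s:s\le t\}$ and the entire sequence $\{\eta_s\}$, and write $E_b=E(\cdot\mid\mathcal F_{2bm})$. Then $X_t$ and $z_t$ are $\mathcal F_{t-1}$-measurable, and
$$Y_t=AX_t+\varepsilon_t+w_t,\qquad \max_i|w_{i,t}|\le C/(np),$$
where $w_t$ depends only on $\{\eta_s\}$. Conditional moment bounds are converted to $O_P$ bounds by Markov's inequality without further comment.

Each row of $\widetilde A^l$ has at most $C(l+1)$ non-zero entries. Hence, for a fixed $\gamma\in(\delta,1)$,
$$\|\widetilde A^l\|_2+\|\widetilde A^l\|_\infty\le C\gamma^l,\tag{A.1}$$
where $\|\cdot\|_\infty$ is the largest absolute row sum.

## A.1 Proof of Theorem 1

Construct $y_t^*$ like $y_t$, but with the $\varepsilon_s$, $s\le10m$, replaced by independent copies. By (A.1), $E\|y_t-y_t^*\|_1\le Cp\gamma^{m-d}$ for $t>11m-d$. Shifting $\eta_t$ by a vector $v$ changes its law by at most $np\|v\|_1/2$ in total variation.

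Now $\widehat A$ uses only $Y_t$ with $t\le10m$, and $\widehat A'$ only $Y_t$ with $t>11m-d$. Replacing the latter by $y_t^*+\eta_t$ changes the joint law of the two estimators by at most $Cn^2p^2\gamma^{m-d}=o(1)$. We may thus assume that they are computed from two independent copies of the perturbed process.

Put $\epsilon=\lambda/n=C_n^{1/2}p\rho_n$. Proposition 1 gives $\widehat A=A+Z+\Xi$ and $\widehat A'=A+Z'+\Xi'$. Here $Z,Z'$ are conditionally centred with conditional covariances $V,V'$, and $\|V\|_F$, $\|V'\|_F$, $\|\Xi\|_F^2$ and $\|\Xi'\|_F^2$ are all $O_P(\epsilon)$. Expand
$$T_k=\langle\Pi_k(A+\Xi),A+\Xi'\rangle+\langle\Pi_k(A+\Xi),Z'\rangle+\langle Z,\Pi_k(A+\Xi')\rangle+\langle\Pi_kZ,Z'\rangle .$$
Given the first copy and the $\sigma$-field $\mathcal F_{4m}$ of the second, the second term has mean square at most $\|V'\|_F\|\Pi_k(A+\Xi)\|_F^2$. The third term is symmetric to it. Given $\mathcal F_{4m}$ for both copies, the last term has mean square $\mathrm{tr}(\Pi_kV\Pi_kV')\le\|V\|_F\|V'\|_F$. Therefore
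$$T_k=\|\Pi_kA\|_F^2+O_P\big(\epsilon^{1/2}\|\Pi_kA\|_F+\epsilon\big).$$
For $k>k_0$ this gives $T_k=o_P(C_np\rho_n)$. If $k_0\ge1$, Condition 2 gives $T_{k_0}=p\theta^2\{1+o_P(1)\}$, which exceeds $C_np\rho_n$ with probability tending to one. As $K$ is fixed, the theorem follows. ∎

## A.2 Proof of Theorem 2

Let $a^2=3c\rho_{n,2}$, so that $a\to0$. For $j\le\lfloor p/2\rfloor$, consider
$$y_{2j-1,t}=\varepsilon_{2j-1,t},\qquad y_{2j,t}=a_jy_{2j-1,t-1}+\varepsilon_{2j,t}.$$
If $p$ is odd, the last series is independent standard Gaussian noise. Under the null hypothesis all $a_j=0$, so $k_0=0$. Under the alternative all $|a_j|=a$, so $k_0=1$ and $\theta^2\ge a^2/3=c\rho_{n,2}$.

We use Gaussian innovations with $\Sigma\succeq I$ and $\max_i\Sigma_{ii}\le3$. For $a\le1/2$ we have $\|\widetilde A\|_2\le2$ and $\widetilde A^{d+1}=0$. Also $y_t=\varepsilon_t+A_1\varepsilon_{t-1}$ gives $\Gamma\succeq(1-a)^2I$. Hence these models belong to $\mathcal P_n$. We also reveal the values $y_{2j-1,0}$, which can only help the selector.

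*Case $p\le n^2$.* Take $\Sigma=I$ and give the $a_j$ independent symmetric signs. Under the null, the likelihood ratio of one pair of series has second moment
$$E\cosh(a^2\chi_n^2)\le1+\tfrac12a^4n(n+2)(1-2a^2)^{-n/2-2}=1+O(n^2a^4).$$
Since $pn^2a^4=9c^2$, the full likelihood ratio has bounded second moment. By the Cauchy–Schwarz inequality, the two error probabilities cannot both tend to zero.

*Case $p>n^2$.* Now $a^2=3c/n^2$, and we take all $a_j=a$ under the alternative. Let $N=2n+1$ and $q=4N$, and set
$$\varepsilon_{2j-1,t}=\ell_j^Tf_t+e_{2j-1,t},\qquad\varepsilon_{2j,t}=\ell_j^Tg_t+e_{2j,t},$$
with independent $f_t,g_t\sim N(0,I_q)$ and $e_{i,t}\sim N(0,1)$. Under both hypotheses, draw the loadings $\ell_j$ independently from $N(0,I_q/q)$. The probability that $\max_j\|\ell_j\|_2^2>2$ is at most $pe^{-q/8}=o(1)$. Restricting the priors to $\mathcal P_n$ therefore changes the error probabilities by $o(1)$, and we work with the unrestricted priors.

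Let $F$ be the $N\times q$ matrix with rows $f_0^T,\ldots,f_n^T,g_1^T,\ldots,g_n^T$. Then $G=FF^T/q$ has the Wishart density
$$\pi(G)\propto(\det G)^{(q-N-1)/2}\exp(-q\,\mathrm{tr}\,G/2).$$
Given $F$, the vectors $(y_{2j-1,0},\ldots,y_{2j-1,n},y_{2j,1},\ldots,y_{2j,n})^T$ are independent and centred Gaussian. Their covariance is $I+G$ under the null and $(I+aJ)(I+G)(I+aJ)^T$ under the alternative. Here $J$ has $n$ entries equal to one, which carry position $(2j-1,t-1)$ to position $(2j,t)$, and is zero elsewhere. Thus $J^2=0$, $\|J\|_2=1$ and $\|J\|_F^2=n$.

The data are obtained from this random covariance by the same mechanism under both hypotheses, so it suffices to compare its two laws. Subtract $I$ from the covariance. Since $\det(I+aJ)=1$, the resulting densities at $G$ are $\pi(G)$ and $\pi(G+D)$, where
$$D=-a\{J(I+G)+(I+G)J^T\}+a^2J(I+G)J^T .$$

Let $\mathcal A=\{I/9\preceq G\preceq4I\}$. The singular values of $F$ lie within $N^{1/2}+x$ of $q^{1/2}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So $\pi(\mathcal A)\to1$. On $\mathcal A$ we have $\|D\|_2\le Ca$ and $\|D\|_F^2\le Cna^2$. Hence, for large $n$,
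$$\log\det(G+D)-\log\det G\ge\mathrm{tr}(G^{-1}D)-C\|D\|_F^2,$$
which yields
$$\log\frac{\pi(G+D)}{\pi(G)}\ge a\psi(G)-Cqna^2,\qquad\psi(G)=\mathrm{tr}\big[\{qI-(q-N-1)G^{-1}\}J(I+G)\big].$$

Let $O=\mathrm{diag}(I_{n+1},-I_n)$. The map $G\mapsto OGO$ preserves $\pi$ and $\mathcal A$, and it changes the sign of $\psi$ because $OJO=-J$. Consequently
$$\int\min\{\pi(G),\pi(G+D)\}\,dG\ge\tfrac12\pi(\mathcal A)\exp(-Cqna^2).$$
The left side is a lower bound for the sum of the two error probabilities of any test, and $qna^2=O(1)$. The two cases, applied along subsequences, prove the theorem. ∎

## A.3 Proposition 1 and its proof

**Proposition 1.** *Assume Conditions 1, 3 and 4, and also Condition 5 for the refined version. Then $\widehat A=A+Z+\Xi$, where $E_2Z=0$, the covariance $V$ of $Z$ given $\mathcal F_{4m}$ satisfies $\|V\|_F=O_P(\lambda/n)$, and $\|\Xi\|_F^2=O_P(\lambda/n)$.*

*Proof.* Write
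$$S_b=\mathrm{av}_bz_tz_t^T,\qquad\mathcal L_b=I\odot(\mathrm{av}_bX_tz_t^T-I),\qquad D=A-\bar A .$$
In the basic version, omit all terms involving $\mathcal T_4$. Lemma 5 gives
$$\|\mathcal L_b\|_F^2=O_P(\lambda),\qquad\|\mathcal R\|_F=O_P(1),\qquad\mathrm{tr}\,S_b=O_P(p\lambda).\tag{A.2}$$

Substitute $\bar r_t=DX_t+\varepsilon_t+w_t$ in (7). The term $DX_t$ contributes $D+\mathcal L_3D-\mathcal RD$ on $\mathcal T_3$, and $\mathcal RD+\mathcal R\mathcal L_4D$ on $\mathcal T_4$. Thus $\widehat A=A+Z+\Xi$, with $Z=\Pi(\mathrm{av}_3M\varepsilon_tz_t^T)$ and
$$\Xi=\mathcal L_3D+\mathcal R\mathcal L_4D+\mathcal R\Pi(\mathrm{av}_4\varepsilon_tz_t^T)+\Pi(\mathrm{av}_3Mw_tz_t^T)+\mathcal R\Pi(\mathrm{av}_4w_tz_t^T).$$

The summands of $Z$ are martingale differences, so $V=m^{-1}E_2\{(M\Sigma M)\odot S_3\}$. In the basic version, Lemmas 1 and 5 give $m\|V\|_F\le CE_2\|S_3\|_F=O_P(\lambda)$.

In the refined version, Lemma 3 gives $0\preceq M\Sigma M\preceq W-e$, where $e$ is $\mathcal F_{4m}$-measurable and $|e|_4^2=O_P(\lambda)$. The Frobenius norm is monotone on positive semidefinite matrices. So by Lemmas 1 and 5,
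$$m\|V\|_F\le E_2\|W\odot S_3\|_F+C|e|_4\,E_2|S_3|_4=O_P(\lambda).$$

We turn to $\Xi$. The operator $\mathcal L_b$ acts on each row $D_i$ separately, through a block $\mathcal L_{b,i}$. Lemma 2(ii) on $\mathcal T_5$ gives, with probability tending to one,
$$\|\mathcal L_bD\|_F^2\le C\sum_i\|\mathcal L_{b,i}\|_F^2\,\xi_i,\qquad\max_iE_4\xi_i\le C/n .$$
As $\mathcal L_b$ is $\mathcal F_{8m}$-measurable, (A.2) shows that the first two terms of $\Xi$ have squared norm $O_P(\lambda/n)$.

The third term is an average of martingale differences. By Lemma 3(i), the definition of $Q$ and Lemma 5, with probability tending to one,
$$E_3\|\mathcal R\Pi(\mathrm{av}_4\varepsilon_tz_t^T)\|_F^2=m^{-1}E_3\mathrm{tr}\{\mathcal R(\Sigma\odot S_4)\mathcal R^T\}\le Cm^{-1}E_3\mathrm{tr}(QS_4)=O_P(\lambda/n).$$
Finally, $\|\mathrm{av}_bw_tz_t^T\|_F^2\le C(n^2p)^{-1}\mathrm{tr}\,S_b=O_P(\lambda/n^2)$, and $\|M\|_2\le1$. This bounds the last two terms. ∎

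## A.4 Five technical lemmas and their proofs

Conditions 1, 3 and 4 are assumed in this section.

**Lemma 1.** *(i) For all $U$ and $S$,*
$$\|U\odot S\|_F\le C|U|_4|S|_4,\qquad\|U\odot S\|_F\le C\max_{i,j}|U_{ij}|\,\|S\|_F .$$
*If $U,S\succeq0$, then $U\odot S\succeq0$ and $\|U\odot S\|_F\le C\,\mathrm{dg}(U)\|S\|_2$.*

*(ii) If $\Phi=\|\cdot\|^2$ is a sum of squared Euclidean and $\ell_4$ norms of components, then*
$$\Phi(F+f)\le\Phi(F)+\Phi'(F)f+3\Phi(f),\qquad|\{\Phi'(F+f)-\Phi'(F)\}g|\le6\|f\|\,\|g\|.$$

*(iii) For (4), (5) and (6), the criterion in (3) is strictly convex and coercive.*

*Proof.* (i) In the matrix $(U_{ij}S_{vu})$, each entry of $U$ and of $S$ occurs at most $C$ times. This and the Cauchy–Schwarz inequality give the first two bounds. If $U,S\succeq0$, then $U\odot S$ is a principal submatrix of $U\otimes S$, so $0\preceq U\odot S\preceq\|S\|_2\,U\odot I$. The operator $U\odot I$ involves only the $U_{ij}$ with $|i-j|\le2K$, and $U_{ij}^2\le U_{ii}U_{jj}$.

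(ii) At $F\ne0$, the second derivative of $|F|_4^2$ in direction $f$ is non-negative and at most $6\sum_jF_j^2f_j^2/|F|_4^2\le6|f|_4^2$. The function is continuously differentiable everywhere. Integrate along the segment from $F$ to $F+f$, using the Cauchy–Schwarz inequality for the Hessian form in the second claim, and sum over components.

(iii) If $z=(z'+z'')/2$ and $v=(z'-z'')/2$, then $zz^T+vv^T=(z'z'^T+z''z''^T)/2$. Both $\|\cdot\|_F$ and $|\cdot|_4$ are strictly increasing on the positive semidefinite cone. For $|\cdot|_4$, expand its fourth power and apply the Schur product theorem. So the second component of $f_t$ contributes a strictly convex, coercive function. The components involving $W$ and $Q$ contribute convex functions by the same argument and (i). The remaining components are affine in $z$. ∎

**Lemma 2.** *For each block $\mathcal T_b$, the following hold with probability tending to one.*

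*(i) For all $t\in\mathcal T_b$, $\max_uE_{b-1}x_{u,t}^4\le C$. Under Condition 5, $E_{b-1}(v^Tx_t)^4\le C(v^T\Gamma v)^2$ for all $v$. These bounds also hold unconditionally.*

*(ii) Let $D_i$ be the $i$-th row of the error of the least squares estimator on $\mathcal T_b$. There are variables $\xi_i\ge0$ such that, for all $i$,*
$$\|D_i\|_2^2+\mathrm{av}_b(D_iX_t)^2\le C\xi_i,\qquad E_{b-1}\xi_i^2\le C/n^2 .$$

*Proof.* (i) Apply Minkowski's inequality and (A.1) to the moving average representation of $x_t$. This bounds the fourth moments of the coordinates of $x_t$, and of any partial sum of that representation. Under Condition 5, any linear form in such a sum has kurtosis at most $\max(3,\kappa_3)$.

Let $t_0=2(b-1)m$. The part of $x_t$ due to innovations up to time $t_0$ is $\widetilde A^{t-1-t_0}x_{t_0+1}$, and the rest is independent of $\mathcal F_{t_0}$. The first part has Euclidean norm at most $C$ on the event $\|x_{t_0+1}\|_2\le\gamma^{-m}$, whose probability is at least $1-Cp\gamma^{2m}\to1$. Since $\|v\|_2^2\le v^T\Gamma v/\kappa_1$, both claims follow.

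(ii) Let $v$ be a unit vector supported on $N_i$. By (A.1), for a sufficiently large fixed $L$,
$$\mathrm{var}(v^TX_t\mid\mathcal F_{t-L-1})\ge\kappa_1-C\gamma^{2L}\ge\kappa_1/2 .$$
The conditional central fourth moment is at most $C$. Whatever the conditional mean, the Paley–Zygmund inequality therefore gives
$$\mathrm{pr}\{(v^TX_t)^2\ge\kappa_1/4\mid\mathcal F_{t-L-1}\}\ge1/C.$$
Azuma's inequality along every $L$-th time point shows that $\mathrm{av}_b(v^TX_t)^2\ge1/C$, except with probability $Ce^{-n/C}$.

Apply this for every $i$ and every $v$ in a net of mesh $(np)^{-1}$. There are at most $p(3np)^{(2K+1)d}=e^{o(n)}$ such vectors. Also $\mathrm{av}_b\|X_t\|_2^2\le np$ with probability tending to one, so passing to a net point changes $\{\mathrm{av}_b(v^TX_t)^2\}^{1/2}$ by at most $(np)^{-1/2}$. Hence all $p$ Gram matrices have smallest eigenvalue at least $1/C$.

The normal equations now give the first bound, with
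$$\xi_i=\sum_{u\in N_i}\{\mathrm{av}_bX_{u,t}(\varepsilon_{i,t}+w_{i,t})\}^2 .$$
The second follows from Burkholder's inequality, because $E_{b-1}(X_{u,t}\varepsilon_{i,t})^4\le C$ by independence and (i). ∎

**Lemma 3.** *Consider the refined version, under Condition 5.*

*(i) With probability tending to one, $\Sigma\preceq C(\widehat\Sigma+\lambda I)$. Moreover,*
$$\mathrm{dg}(\widehat\Sigma)^2=O_P(p),\qquad\mathrm{dg}(B)=O_P(1),\qquad\|B\|_F^2=O_P(n).$$

*(ii) We have $W=\bar W+e$, with $\mathcal F_{4m}$-measurable terms such that $\bar W\succeq M\Sigma M$ and $|e|_4^2=O_P(\lambda)$. Moreover,*
$$\mathrm{dg}(W)^2=O_P(p),\qquad\mathrm{dg}(W^2)^2=O_P(p\lambda^2).$$

*Proof.* Write $\check r_t=\varepsilon_t+\mu_t$, where $\mu_t=(A-\check A)X_t+w_t$.

(i) By the definition of least squares, $\widehat\Sigma_{ii}\le\mathrm{av}_1Y_{i,t}^2$. So $\mathrm{dg}(\widehat\Sigma)^2$ and $\mathrm{tr}\,\widehat\Sigma$ are $O_P(p)$. The bounds on $B$ follow from $B^2\preceq B\preceq\widehat\Sigma/\lambda$ and (2).

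For the first claim we use the small-ball method (Mendelson, 2015). Let
$$\mathcal V=\{v:v^T\Sigma v=1,\ \lambda\|v\|_2^2\le1\}.$$
On $\mathcal V$, Hölder's inequality gives $E|v^T\varepsilon_t|\ge\kappa_3^{-1/2}$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$E\sup_{v\in\mathcal V}\big|\mathrm{av}_1|v^T\varepsilon_t|-E|v^T\varepsilon_t|\big|\le4\{\mathrm{tr}\,\Sigma/(m\lambda)\}^{1/2}\to0 .$$
By Lemma 2(ii), $\mathrm{av}_1\|\mu_t\|_2^2=O_P(p/n)=o_P(\lambda)$, so $\sup_{\mathcal V}\mathrm{av}_1|v^T\mu_t|=o_P(1)$. Hence $v^T\widehat\Sigma v\ge1/(4\kappa_3)$ throughout $\mathcal V$, with probability tending to one. Every other $v$ with $v^T\Sigma v=1$ has $\lambda\|v\|_2^2>1$. This proves the claim.

(ii) On the event in (i),
$$M\Sigma M\preceq C\lambda I,\qquad B\Sigma B\preceq C\widehat\Sigma.\tag{A.3}$$
We first show that
$$\max_{t\in\mathcal T_2}E_1|M\check r_t|_4^4=O_P(p).\tag{A.4}$$
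Write $M\check r_t=\varepsilon_t-B\varepsilon_t+\mu_t-B\mu_t$. Condition 4 handles $\varepsilon_t$. Condition 5 and (A.3) give $E_1|B\varepsilon_t|_4^4\le C\,\mathrm{dg}(\widehat\Sigma)^2$. Uniformly over $\mathcal T_2$, Lemma 2 gives $E_1|\mu_t|_4^4=O_P(p/n^2)$, and so
$$E_1\|\mu_t\|_2^4=O_P(p^2/n^2)=O_P(\lambda^2).$$
Finally $(B\mu_t)_i^2\le(B^2)_{ii}\|\mu_t\|_2^2\le\widehat\Sigma_{ii}\|\mu_t\|_2^2/\lambda$. These bounds prove (A.4).

Define
$$\bar W=\mathrm{av}_2E(M\check r_t\check r_t^TM\mid\mathcal F_{t-1})=M\Sigma M+\mathrm{av}_2M\mu_t\mu_t^TM .$$
Then $\|\bar W\|_2=O_P(\lambda)$. By Jensen's inequality and (A.4), both $\mathrm{dg}(W)^2$ and $\mathrm{dg}(\bar W)^2$ are $O_P(p)$.

The matrix $e=W-\bar W$ is an average of martingale differences, and $|rr^T|_4^2=|r|_4^4$ for any vector $r$. Iterating the first inequality of Lemma 1(ii) gives
$$E_1|e|_4^2\le12m^{-1}\max_{t\in\mathcal T_2}E_1|M\check r_t|_4^4=O_P(p/n)=O_P(\lambda).$$
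Lastly, $(W^2)_{ii}\le2\|\bar W\|_2\bar W_{ii}+2(e^2)_{ii}$ and $\mathrm{dg}(e^2)^2\le p|e|_4^4$. These give the bound on $\mathrm{dg}(W^2)$. ∎

The next lemma shows that (3) inherits the performance of any competing instrument, including one that depends on unknown parameters.

**Lemma 4.** *For $t\in\mathcal T_b$, let $\zeta_t,c_t,g_t$ be $\mathcal F_{t-1}$-measurable with $f_t(\zeta_t)=c_t+g_t$. Suppose that, for all $s\le t$ in $\mathcal T_b$,*
$$E_{b-1}\|c_t\|^2\le\alpha^2,\qquad E_{b-1}\|E(g_t\mid\mathcal F_{s-1})\|^2\le\beta^2\gamma^{t-s},$$
*where $\alpha,\beta$ are $\mathcal F_{2(b-1)m}$-measurable. Then*
$$E_{b-1}\|\mathrm{av}_bf_t(z_t)\|^2\le C(\alpha^2+\beta^2/m).$$

*Proof.* All sums are within $\mathcal T_b$. Put $F_t=\sum_{s\le t}f_s(z_s)$, $a_t^2=E_{b-1}\|f_t(z_t)\|^2$ and $\phi^2=\max_tE_{b-1}\Phi(F_t)$. Comparing $z_t$ with $\zeta_t$ in (3) and using Lemma 1(ii),
$$\Phi(F_t)+\Phi\{f_t(z_t)\}\le\Phi(F_{t-1})+\Phi'(F_{t-1})(c_t+g_t)+4\Phi(c_t+g_t).\tag{A.5}$$
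In particular $a_t$ and $\phi$ are finite, by induction.

Since $\Phi'(0)=0$, we have $\Phi'(F_{t-1})=\sum_{s<t}\{\Phi'(F_s)-\Phi'(F_{s-1})\}$. The $s$-th term is $\mathcal F_{s-1}$-measurable, so Lemma 1(ii) gives
$$E_{b-1}\{\Phi'(F_{t-1})g_t\}\le6\beta\sum_{s<t}a_s\gamma^{(t-s)/2},\qquad E_{b-1}\{\Phi'(F_{t-1})c_t\}\le6\alpha\phi .$$
Summing (A.5) up to any $t$ yields
$$E_{b-1}\Phi(F_t)+\sum_{s\le t}a_s^2\le6m\alpha\phi+C\beta\sum_{s\le t}a_s+8m(\alpha^2+\beta^2).$$
As $C\beta a_s\le a_s^2+C^2\beta^2/4$, we obtain $\phi^2\le6m\alpha\phi+Cm(\alpha^2+\beta^2)$. Hence $\phi^2\le C(m^2\alpha^2+m\beta^2)$. ∎

**Lemma 5.** *For (4), and under Condition 5 for (5) and (6),*
$$E_{b-1}\|\mathrm{av}_bf_t(z_t)\|^2=O_P(1).$$

*Proof.* We apply Lemma 4 with $\zeta_t=Px_t$, for a non-random matrix $P$ chosen below, and verify that $\alpha=O_P(1)$ and $\beta^2=O_P(n)$.

Let $H(x)$ be obtained from $f_t(z)$ by setting $X_t=x$ and $z=Px$ and deleting the constant $-I$. For (6), also replace the last component by zero. Then $H$ is a homogeneous quadratic map. Let $\bar E$ denote expectation under the stationary law with $B$ and $W$ held fixed, and put
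$$g_t=H(x_t)-\bar EH(x_t),\qquad c_t=f_t(\zeta_t)-g_t .$$
For $l=t-s$, the vector $x_t-\widetilde A^lx_s$ is centred and independent of $\mathcal F_{s-1}$. Hence
$$E(g_t\mid\mathcal F_{s-1})=H(x')-\bar EH(x'),\qquad x'=\widetilde A^lx_s .$$
To bound $\beta$, it is thus enough to show that
$$E^*\|H(x')\|^2\le O_P(n)\,\gamma^l\tag{A.6}$$
uniformly in $s$ and $l$, where $E^*$ is either $E_{b-1}$ or $\bar E$. By Lemma 2(i) and (A.1), $\max_uE^*x_u'^4\le C\gamma^{4l}$. Write $\zeta'=Px'$.

Both choices of $P$ satisfy $I\odot(\Gamma P^T-I)=0$ and $\|P\|_2\le C$. The terms of $c_t$ involving $X_t-x_t$ therefore have conditional mean square at most $Cp(np)^{-2}$. Apart from these terms, the first component of $c_t$ vanishes.

*The map* (4). Let $h=p\wedge n$, so that $\lambda\ge ph^{-1/2}$. Partition $\{1,\ldots,p\}$ into at most $2p/h$ intervals $G$ of length at most $h$. Let $G^+$ be the set of $u$ with $\bar u$ within distance $2K$ of $G$. Then $|G^+|\le Ch$, and each $u$ lies in at most $C$ of these sets. For $\bar u\in G$, define $(Px)_u$ as the $u$-th entry of $(\Gamma_{G^+G^+})^{-1}x_{G^+}$. This $P$ has the two properties above, since $\bar E(x_{v,t}\zeta_{u,t})=1\{u=v\}$ whenever $|\bar u-\bar v|\le2K$.

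Each diagonal block of $P\Gamma P^T$ corresponding to an interval is at most $\kappa_1^{-1}I$. So $\|P\Gamma P^T\|_2\le Cp/h$ and $\mathrm{tr}(P\Gamma P^T)\le Cp$. It follows that $\|P\Gamma P^T\|_F^2\le Cp^2/h\le C\lambda^2$, and we may take $\alpha\le C$.

Next, $E^*\|\zeta'\zeta'^T\|_F^2\le CE^*\|x'\|_2^4\le Cp^2\gamma^{4l}$. By the Cauchy–Schwarz inequality,
$$E^*\|I\odot x'\zeta'^T\|_F^2\le C\sum_GE^*\Big(\|x'_{G^+}\|_2^2\max_{v\in G^+}x_v'^2\Big)\le Cph^{1/2}\gamma^{4l}.$$
Both $p^2/\lambda^2$ and $ph^{1/2}/\lambda$ are at most $n$, so (A.6) holds.

*The maps* (5) *and* (6). Take $P=\Gamma^{-1}$. For (5), the remaining components of $c_t$ are bounded by (2) and Lemmas 1 and 3:
$$\lambda^{-1}|\Gamma^{-1}|_4^2\le Cp^{1/2}/\lambda\le C,\qquad\|B\odot I\|_F=O_P(1),\qquad\lambda^{-1}\|W\odot\Gamma^{-1}\|_F=O_P(1).$$
For (6), the same results give
$$\mathrm{tr}\,Q\le\|\mathcal R\|_F^2\{\lambda+C\,\mathrm{dg}(\widehat\Sigma)\}=O_P(\lambda).$$
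Here $\|\mathcal R\|_F=O_P(1)$ by the assertion for (5), whose proof does not involve (6). Lemma 2(i) gives $E_3(v^T\zeta_t)^4\le C\|v\|_2^4$. Diagonalizing $Q$ and using Minkowski's inequality, we find $E_3(\zeta_t^TQ\zeta_t)^2\le C(\mathrm{tr}\,Q)^2$. Thus $\alpha=O_P(1)$ in both cases.

It remains to prove (A.6). Let $\nu_u$ be the $u$-th diagonal entry of $\Gamma^{-1}\widetilde A^l\Gamma(\widetilde A^l)^T\Gamma^{-1}$. Lemma 2(i) gives $E^*\zeta_u'^4\le C\nu_u^2$. Stationarity implies $\widetilde A^l\Gamma(\widetilde A^l)^T\preceq\Gamma$, so $\nu_u\le1/\kappa_1$. Also $\sum_u\nu_u\le C\gamma^{2l}\mathrm{tr}\,\Gamma$. Hence $\sum_u\nu_u^2\le Cp\gamma^{2l}$, and
$$\begin{aligned}
\lambda^{-1}E^*\big(\|I\odot x'\zeta'^T\|_F^2+|\zeta'\zeta'^T|_4^2\big)&\le C(p/\lambda)\gamma^{2l},\\
E^*\|B\odot x'\zeta'^T\|_F^2&\le C\|B\|_F^2\gamma^{2l},\\
\lambda^{-2}E^*\|W\odot\zeta'\zeta'^T\|_F^2&\le C\lambda^{-2}\sum_i(W^2)_{ii}\sum_{u\in N_i}\nu_u\le C\lambda^{-2}\mathrm{dg}(W^2)\,p^{1/2}\gamma^l .
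\end{aligned}$$
By Lemma 3 and $p/\lambda\le n$, each right side is $O_P(n)\gamma^l$. This proves (A.6), and Lemma 4 completes the proof. ∎

## References

Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1–8.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Deshpande, Y., Javanmard, A. and Mehrabi, M. (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *J. Am. Statist. Assoc.* 118. arXiv:1911.01040.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. In *Proc. 35th Int. Conf. Machine Learning*. arXiv:1712.06695.

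Gao, Z., Ma, Y., Wang, H. and Yao, Q. (2019). Banded spatio-temporal autoregressions. *J. Econometrics* 208, 211–230.

Guo, S., Wang, Y. and Yao, Q. (2016). High-dimensional and banded vector autoregressions. *Biometrika* 103, 889–903.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jiang, H., Shen, B., Li, Y. and Gao, Z. (2024). Regularized estimation of high-dimensional matrix-variate autoregressive models. arXiv:2410.11320.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62, Article 21.

Qiu, Y. and Chen, S. X. (2012). Test for bandedness of high-dimensional covariance matrices and bandwidth estimation. *Ann. Statist.* 40, 1285–1314.

Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. *Ann. Statist.* 51, 846–877.

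Zheng, Y. and Cheng, G. (2021). Finite time analysis of vector autoregressive models under linear restrictions. *Biometrika* 108, 469–489.
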